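# Minimax rates for mixed fractional stable processes observed at high frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed fractional stable process is a sum of independent linear fractional stable motions. Mies and Podolskij estimate its parameters from high-frequency data, provided that the Hurst parameters are close to each other. We show that this restriction can be dropped outside an explicit Lebesgue null set of parameters. Even on a fixed time interval, the number of components can then be recovered, and every parameter can be estimated at a polynomial rate. We determine the exact minimax exponents, which solve a max–min fixed point equation. For every component but the dominant one, the optimal rate beats the known rate by a power of the sample size. The proofs rest on two-sided total variation bounds for the discretely observed process.

## 1 Introduction

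### 1.1 Overview

Let $Z^\beta$ be a two-sided Lévy process with $\mathbb E e^{\mathrm i\zeta Z^\beta_1}=e^{-|\zeta|^\beta}$, where $\beta\in(0,2]$. The linear fractional stable motion (lfsm) with Hurst parameter $H\in(0,1)$ is

$$Y^{H,\beta}_t=\int\big[(t-s)_+^{\alpha}-(-s)_+^{\alpha}\big]\,dZ^\beta_s,\qquad \alpha=H-1/\beta .$$

We consider a sum of independent motions,

$$X_t=\sum_{j=1}^q b_jY_t^{H_j,\beta_j},\qquad b_j>0,\quad H_1<\dots<H_q. \tag{1}$$

The data are $X_{\Delta},\dots,X_{n\Delta}$, where $\Delta=\Delta_n\asymp n^{-\rho}$ and $0<\rho\le1$. This covers both a fixed interval ($\rho=1$) and a growing one.

The main theorem of Mies and Podolskij (2023, Theorem 3.1) provides asymptotically normal roots of an estimating equation. Up to logarithms, it estimates the $j$-th component at the rate

$$n^{-1/2}\Delta^{-\beta_j(H_j-H_1)},\qquad\text{provided that}\qquad H_i<H_1+\frac1{2\rho\beta_i}\quad\text{for all } i. \tag{2}$$

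They leave open whether the rate and the condition are sharp. They conjecture that the condition is too restrictive when $\rho<1$, and also when all components are continuous and non-Gaussian.

We settle these questions when $\beta_j<2$ for all $j$ and the kernel exponents $\alpha_j=H_j-1/\beta_j$ are non-integers which are distinct modulo one. Each component has an effective sample size

$$N_j=n\Delta^{\lambda_j},\qquad 0\le\lambda_j\le\beta_j(H_j-H_1),\qquad \lambda_j<1. \tag{3}$$

Up to factors $n^{o(1)}$, the minimax rate is $N_j^{-1/2}$ for each of $b_j,H_j,\beta_j$, and it is $N_j^{-1/\beta_j}$ for $\alpha_j$. No bound on $H_j-H_1$ is needed. Compared with (2), the exponent of the loss against $n^{-1/2}$ is at least halved. One estimator attains all these rates, without knowledge of $q$ and without a preliminary localization.

The gain has two sources. First, a jump of the $j$-th driving process leaves a trace of shape $(t-s)_+^{\alpha_j}$, so it can be attributed to its component. The marginal laws of increments do not record this shape. Second, once the visible jumps of the rough components are removed, the remaining noise averages out like Gaussian noise. Smooth components which are invisible at the sampling frequency then emerge at intermediate scales.

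### 1.2 Related work

(i) **Mixed fractional stable motion.** The closest work is Mies and Podolskij (2023). Besides (2), it contains a refinement for a dominant Gaussian component. Its Theorem 3.4 shows that continuously observed mixtures with all $\alpha_j>0$ and $\beta_j<2$ have mutually singular laws. That proof removes the components in the order of their roughness, and we borrow this idea. We know of no published minimax result for non-Gaussian mixtures with different kernels.

(ii) **A single stable component.** Root-$n$ estimators for $q=1$ are due to Mazur et al. (2020) and Ljungdahl and Podolskij (2020). For discrete stable time series, it is known that kernel parameters admit faster rates; see Kokoszka and Taqqu (1996) and Andrews et al. (2009). Our rate for $\alpha_j$ is of the same kind.

(iii) **Gaussian and Lévy mixtures.** For sums of fractional Brownian motions on a fixed interval, the condition in (2) is a real obstruction (Cheridito, 2001; van Zanten, 2007). Optimal inference in such models is studied by Chong et al. (2022) and Cai and Shang (2026). Sums of stable Lévy processes are treated by Aït-Sahalia and Jacod (2008, 2012). These models lie in the null set which we exclude.

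(iv) **Tools.** Our fixed point equation is a logarithmic analogue of the equation for the weights of Lewis (1978). We solve it by the contraction argument of Cohen and Peng (2015). The comparison of small jumps with Gaussian noise goes back to Asmussen and Rosiński (2001); see Carpentier et al. (2021) for total variation bounds. We also use the extension formula of McShane (1934), soft thresholding as in Donoho (1995), and the second moment method for Gaussian mixtures (Ingster and Suslina, 2003). The passage from tests to estimators follows Le Cam (1973) and Birgé (1983).

### 1.3 Outline of the paper

Section 2 defines the exponents and states the total variation bounds. Section 3 contains the estimator, the lower bound and a discussion. Appendix A proves a deterministic lemma which separates singularities of different orders. All other proofs are in Appendix B.

### 1.4 Notation

The law of the data is $P^n_\theta$, and $\mathrm{TV}$ is the total variation distance, with values in $[0,1]$. We write $\widehat f(\omega)=\int e^{-\mathrm i\omega t}f(t)\,dt$, and $\preceq$ denotes the order of symmetric matrices. Constants $C$ may change between occurrences. A function depending on $n$ is called *moderate* if each of its Schwartz seminorms is at most $n^{o(1)}$.

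## 2 Total variation bounds for mixed fractional stable processes

**Definition 2.1.** A parameter $\theta=(b_j,H_j,\beta_j)_{j\le q}$ of (1) is *regular* if all $\beta_j<2$ and the numbers $0,\alpha_1,\dots,\alpha_q$ are pairwise distinct modulo one. The set of regular parameters, taken as a disjoint union over $q\ge1$, is denoted by $\Theta$.

For each $q$, the regular parameters form an open set of full measure. Put $a_j=\max(\alpha_j,-1)$ and consider the system

$$u_j=\max_{0\le x\le1}\ \min_{i}\Big\{\Big(1-\frac{\beta_i}2\Big)u_i+\frac{\beta_iH_i}2+\Big(a_j-a_i-\frac12\Big)x\Big\},\qquad j=1,\dots,q. \tag{4}$$

**Proposition 2.2.** *Let $(H_j,\beta_j)_{j\le q}$ be any finite family in $(0,1)\times(0,2)$, with $H_1=\min_jH_j$ and ties allowed. Then (4) has a unique solution, which is continuous in the parameters. The numbers*

$$\lambda_j=\beta_j(H_j-u_j)$$

*have the following properties.*

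1. *$0\le\lambda_j\le\beta_j(H_j-H_1)$ and $\lambda_j<1$.*
2. *If $a_j\le a_1+1/2$, then $\lambda_j=\beta_j(H_j-H_1)$.*
3. *If $q=2$, then $\displaystyle\lambda_2=\frac{H_2-H_1}{1/\beta_2+(a_2-a_1-1/2)_+}$.*

The following heuristic explains (4). Measure time in units of $\Delta$, and suppose that jumps of component $i$ can be removed down to the size $\tau_i=\Delta^{u_i}$. Larger jumps occur once in $\ell_i=\Delta^{-\lambda_i}$ steps. At scale $h$, the smaller jumps of all components produce noise of size

$$\sigma(h)=\max_i\ \tau_i\,\ell_i^{-1/2}\,h^{a_i+1/2}. \tag{5}$$

A jump of size $\tau$ in component $j$ is visible if $\tau h^{a_j}>\sigma(h)$ for some $h\ge1$. This suggests $\tau_j=\min_h\sigma(h)h^{-a_j}$, which is (4) with $h=\Delta^{-x}$. Thus $N_j=n/\ell_j$ counts the visible jumps.

For parameters with the same number of components, set

$$d_n(\theta,\theta')=\max_jN_j(\theta)\big(|b_j-b_j'|^2+|\beta_j-\beta_j'|^2+|\alpha_j-\alpha_j'|^{\beta_j}\big).$$

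Otherwise set $d_n(\theta,\theta')=\infty$. The next theorem is the basis of all our statistical results.

**Theorem 2.3 (Total variation bounds).** *Let $\mathbf K\subset\Theta$ be compact, and let $\delta,D>0$. With suprema taken over $\theta,\theta'\in\mathbf K$,*

$$\sup_{d_n(\theta,\theta')\le n^{-\delta}}\mathrm{TV}(P^n_\theta,P^n_{\theta'})\to0, \tag{6}$$

$$\sup_{d_n(\theta,\theta')\ge n^{\delta}}\big[1-\mathrm{TV}(P^n_\theta,P^n_{\theta'})\big]=O(n^{-D}). \tag{7}$$

## 3 Estimation at the optimal rate

### 3.1 Estimation via a discretized likelihood

Let $\mathbf K\subset\Theta$ be compact, and let $\underline\beta$ be the smallest stability index occurring in it. The set may contain several values of $q$. For each of them, choose a maximal $n^{-2/\underline\beta}$-separated subset of the corresponding part of $\mathbf K$. Let $\mathbf K_n$ be the union of these subsets, and let $\widehat\theta_n$ maximize the likelihood over $\mathbf K_n$.

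**Theorem 3.1.** *For every $\delta>0$, the following holds with $P^n_\theta$-probability tending to one, uniformly in $\theta\in\mathbf K$. The estimator $\widehat\theta_n$ has the correct number $q$ of components, and for all $j\le q$,*

$$|\widehat b_j-b_j|+|\widehat H_j-H_j|+|\widehat\beta_j-\beta_j|\le n^\delta N_j^{-1/2},\qquad|\widehat\alpha_j-\alpha_j|\le n^\delta N_j^{-1/\beta_j}.$$

**Corollary 3.2.** *There is a single sequence of estimators for which this conclusion holds for every $\delta>0$ and every compact $\mathbf K\subset\Theta$. It is consistent, at a polynomial rate, at every regular parameter.*

### 3.2 Lower bounds

None of these exponents can be improved, even if $q$ and all other components are known.

**Theorem 3.3.** *Fix $\theta\in\Theta$, $j\le q$ and $\delta>0$. Let $T$ be one of $b_j,H_j,\beta_j$ and $r_n=N_j^{-1/2}$, or let $T=\alpha_j$ and $r_n=N_j^{-1/\beta_j}$. There are $\theta_n\to\theta$, differing from $\theta$ only in component $j$, such that all estimators $\widehat T_n$ satisfy*

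$$\liminf_{n\to\infty}\ \max_{\vartheta\in\{\theta,\theta_n\}}P^n_\vartheta\big(|\widehat T_n-T(\vartheta)|\ge n^{-\delta}r_n\big)\ge\frac12 .$$

### 3.3 Discussion

Corollary 3.2 confirms both conjectures from Section 1.1 for regular parameters. It gives consistency for discontinuous components on a fixed interval as well.

If $\alpha_1>0$, then part 2 of Proposition 2.2 applies to every $j$, because $\alpha_j<1/2$. The optimal rate is then $n^{-1/2}\Delta^{-\beta_j(H_j-H_1)/2}$. Part 3 shows a phase transition at $a_2-a_1=1/2$. Beyond it, the second component is best seen at a scale much coarser than $\Delta$. The last row of Table 1 lies in this regime.

| $(H_1,\beta_1)$ | $(H_2,\beta_2)$ | $\lambda_2$ | Rate (2) | Minimax rate |
|---|---|---|---|---|
| $(0.6,\,1.8)$ | $(0.8,\,1.5)$ | $0.3$ | $n^{-0.2}$ | $n^{-0.35}$ |
| $(0.6,\,1.8)$ | $(0.95,\,1.6)$ | $0.56$ | not covered | $n^{-0.22}$ |
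| $(0.1,\,1)$ | $(0.9,\,1.5)$ | $8/13$ | not covered | $n^{-5/26}$ |

*Table 1: Rates for $(b_2,H_2,\beta_2)$ when $q=2$ and $\Delta=1/n$, up to factors $n^{o(1)}$.*

Our results have three limitations. They identify exponents, but not logarithmic factors or limit laws. The likelihood has no closed form, so $\widehat\theta_n$ is a theoretical benchmark. Finally, non-regular parameters are not covered. Some exclusion is unavoidable: for two Gaussian components with $H_2>H_1+1/4$, the second cannot be estimated consistently when $\rho=1$ (van Zanten, 2007).

## A Sparse configurations

In both appendices, $R=n^\varepsilon$ for a small fixed $\varepsilon>0$. We fix a real even Schwartz function $\kappa$ with $\widehat\kappa=1$ on $[-1,1]$ and $\widehat\kappa=0$ outside $[-2,2]$. Let $\mathcal W$ consist of the functions

$$\psi(s)=\operatorname{Re}\int_0^\infty e^{\mathrm i\omega s}\chi(\omega)\,d\omega,$$

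where $\chi$ is smooth, complex valued and supported in $[1/2,1]$. We define $I^\alpha\psi\in\mathcal W$ by replacing $\chi(\omega)$ with $(-\mathrm i\omega)^{-\alpha-1}\chi(\omega)$.

Consider finitely many *labels* $c$ with exponents $\alpha_{c,n}\to\alpha_c$. A *type* $j$ is the set of all labels with a given limit $\alpha_j$. The type is *isolated* if it has at most two labels and $\alpha_j-\alpha_i\notin\mathbb Z$ for every other type $i$. We write $\alpha_{j,n}$ for the exponent of its first label, and $e_c=\alpha_{c,n}-\alpha_{j,n}$ for $c\in j$.

Fix positive integers $K,M,B$. A *configuration* $\Pi=(\Pi_c)$ is a family of functionals

$$\Pi_c(\varphi)=\sum_{s\in\mathcal S}\sum_{m<M}x_{c,s,m}\,\varphi^{(m)}(s),\qquad\mathcal S\subset\mathbb R,\quad|\mathcal S|\le K,\quad|x_{c,s,m}|\le n^B.$$

The points of $\mathcal S$ need not be separated. Given $1\le L\le n$ and $\iota\in\{0,1\}$, and with the convention $0^0=1$, put

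$$\Pi[\psi,h]=\sum_ch^{\alpha_{c,n}}\,\Pi_c\big((I^{\alpha_{c,n}}\psi)(L\,\cdot/h)\big),\qquad T(\Pi)=\sum_{c\in j}e_c^\iota\,\Pi_c(\kappa).$$

**Lemma A.1.** *Let $j$ be isolated. There is a list of boundedly many pairs $(\psi,h)$, with $\psi\in\mathcal W$ moderate and $L\le h\le RL$, with the following property. Let $\mathbf F(\Pi)$ be the vector of the corresponding values $\Pi[\psi,h]$. For large $n$ there is an odd function $\Phi$, Lipschitz for the maximum norm with constant $\Lambda=R^{|\alpha_j|+2}L^{-\alpha_j}$, such that*

$$|\Phi(\mathbf F(\Pi))-T(\Pi)|\le n^{-2}\qquad\text{for all configurations }\Pi.$$

It will be essential that the power of $R$ in $\Lambda$ does not depend on $K,M,B$.

*Proof.* **Test functions.** Fix a large integer $M_1$. For $l<M_1$ and $1\le h\le n^2$, we construct a moderate $\psi_{l,h}\in\mathcal W$ such that, for every label $c$,

$$h^{\alpha_{c,n}-\alpha_{j,n}}\,I^{\alpha_{c,n}}\psi_{l,h}(s)=\mathbf 1_{\{c\in j\}}e_c^\iota s^l+O(s^{M_1})\qquad(s\to0). \tag{8}$$

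Write $\widetilde\chi(z)=\int\omega^{z-1}\chi(\omega)\,d\omega$. Then

$$(I^\alpha\psi)^{(m)}(0)=\operatorname{Re}\big[e^{\mathrm i\pi(m+\alpha+1)/2}\,\widetilde\chi(m-\alpha)\big].$$

Fix a nonzero smooth $\chi_0\ge0$ supported in $[1/2,1]$. For a polynomial $Q$, the choice $\chi=Q(-\omega\partial_\omega)\chi_0$ gives $\widetilde\chi=Q\widetilde\chi_0$, and $\widetilde\chi_0>0$ on $\mathbb R$.

Take $Q=Q_0Q_1$. Here $Q_0$ is the product of the factors $z-m+\alpha_{c,n}$ over all labels $c$ and all $m<M_1$, except those with $c\in j$ and $m=l$. Since $j$ is isolated, $Q_0$ stays away from zero near $l-\alpha_j$. Let $Q_1$, of degree at most one, interpolate the function

$$l-\alpha\ \longmapsto\ \frac{l!\,e^{-\mathrm i\pi(l+\alpha+1)/2}\,h^{\alpha_{j,n}-\alpha}(\alpha-\alpha_{j,n})^\iota}{(Q_0\widetilde\chi_0)(l-\alpha)}$$

at $\alpha=\alpha_{c,n}$, $c\in j$. Between these nodes, the function and its derivative are at most $n^{o(1)}$. The same then holds for the coefficients of $Q$. This proves (8).

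**A gap in the support.** Put $K_1=2KM$ and $\varrho=R^{1/((4K+2)K_1)}$. Our list consists of the pairs $(\psi_{l,h},h)$ with $l<K_1$ and $h=L\varrho^{2k+1}$, $0\le k\le2K$.

Let $\Pi$ be a difference of two configurations. Its support has at most $2K$ points, so for some $k\le 2K$ it avoids the set $\{\varrho^{2k}<|s|\le\varrho^{2k+2}\}$. Fix this $k$ and $h=L\varrho^{2k+1}$.

Let $P$ be the Hermite polynomial which matches $\kappa,\dots,\kappa^{(M-1)}$ at the support points with $|s|\le\varrho^{2k}$. The divided differences of $\kappa$ are bounded, whatever the nodes. Newton's formula therefore gives

$$P(s)=\sum_{l<K_1}p_l\,(s/\varrho^{2k+1})^l,\qquad|p_l|\le C\varrho^{(2k+1)K_1}\le R.$$

At the inner support points we have $|s|/\varrho^{2k+1}\le1/\varrho$, and we use (8) and its first $M-1$ derivatives. At the outer points we have $|s|/\varrho^{2k+1}\ge\varrho$. There $\kappa$, the test functions and their derivatives are smaller than any power of $n$. Hence

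$$\Big|T(\Pi)-h^{-\alpha_{j,n}}\sum_{l<K_1}p_l\,\Pi[\psi_{l,h},h]\Big|\le n^{C}\varrho^{M-M_1}$$

for large $n$, with $C$ independent of $M_1$. Choosing $M_1$ large, we get for any two configurations

$$|T(\Pi)-T(\Pi')|\le\Lambda\|\mathbf F(\Pi)-\mathbf F(\Pi')\|_\infty+n^{-2}.$$

**Extension.** It follows that $\Phi_+(v)=\inf_\Pi\{T(\Pi)+\Lambda\|v-\mathbf F(\Pi)\|_\infty\}$ is finite and $\Lambda$-Lipschitz, and that $|\Phi_+\circ\mathbf F-T|\le n^{-2}$. The set of configurations is symmetric, so $\Phi(v)=(\Phi_+(v)-\Phi_+(-v))/2$ has the required properties. ∎

## B Proofs of the main results

Section B.1 treats the exponents, and Section B.2 fixes the setting. Section B.3 proves (6). Section B.4 recovers the large jumps from the data, and Section B.5 uses them to prove (7). Section B.6 deduces the results of Section 3.

### B.1 The fixed point equation

*Proof of Proposition 2.2.* The right-hand side of (4) is continuous in the parameters. It is a contraction in the maximum norm, with constant $\max_i(1-\beta_i/2)<1$. This gives existence, uniqueness and continuity.

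The term $i=j$ equals $u_j+\lambda_j/2-x/2$. Hence every maximizer $x_j$ in (4) satisfies

$$0\le x_j\le\lambda_j. \tag{9}$$

In particular $u_j\le H_j$. Taking $x=0$ in the equation for the smallest $u_j$ shows that $\min_ju_j\ge H_1$. Thus $u_1=H_1$ and $0\le\lambda_j\le\beta_j(H_j-H_1)$.

The term $i=1$ is now $H_1+(a_j-a_1-1/2)x$, which gives part 2. For part 3, suppose $a_2>a_1+1/2$ and insert the stated value. It lies in $[0,1]$, because $a_1+1/2<H_1$. The increasing and the decreasing line in (4) then cross at $x=\lambda_2$, at height $u_2$, as required.

It remains to prove $\lambda_j<1$, that is, $u_j>\alpha_j$. Put $v_j=u_j-a_j$ and $f_i=v_i+(\lambda_i-1)/2$. Then (4) reads

$$v_j=\max_{0\le x\le1}\min_i\big\{f_i+(a_i-a_j+\tfrac12)(1-x)\big\}.$$

If $\alpha_i\ge-1$, then $f_i=(1-\beta_i/2)v_i$. If $\alpha_i<-1$, then $v_i>1$ and $f_i>1/2$.

Suppose that $v_*=\min_iv_i\le0$. Among the minimizers, choose $j$ with the smallest $a_j$. For each $i$, either $f_i>v_*$, or else $f_i=v_i=v_*=0$ and $a_i\ge a_j$. For $x$ slightly below one, all terms in the minimum therefore exceed $v_*$. This contradicts $v_j=v_*$. Hence $u_j>a_j\ge\alpha_j$ for all $j$. ∎

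### B.2 Preliminaries

By compactness, it suffices to prove Theorem 2.3 for sequences $\theta_n\to\theta$ and $\theta_n'\to\theta'$ in $\mathbf K$. We may pass to subsequences freely.

**Labels and scales.** Give one label $c$ to each component of $\theta_n$ and one to each component of $\theta'_n$, listing those of $\theta_n$ first. The symbols $b_c,H_c,\beta_c,\alpha_c,a_c$ denote the limits. Number the types $1,2,\dots$ by increasing $\alpha_j$. A type is *shared* if it occurs in both $\theta$ and $\theta'$.

We add an auxiliary label $0$ with exponent $\alpha_0=a_0=-1$, which forms type $0$. By regularity, type $0$ and all shared types are isolated.

Apply Proposition 2.2 to the pooled family $(H_c,\beta_c)_{c\ne0}$. If $\theta=\theta'$, this reproduces the exponents of $\theta$. Put

$$\tau_c=\Delta^{u_c}=\Delta^{H_c}\ell_c^{1/\beta_c},\qquad\ell_c=\Delta^{-\lambda_c},\qquad N_c=n/\ell_c,$$

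and define $\sigma$ by (5). Each $N_c$ grows polynomially. The value $\tau_c$ and the smallest maximizer $x_c$ in (4) depend only on the type $j$ of $c$. We write $\tau_j$ and $h_j=\Delta^{-x_j}$ accordingly, and set $\tau_0=\sigma(1)$ and $h_0=1$. For $h\ge1$,

$$\tau_jh^{a_j}\le\sigma(h),\qquad\tau_jh_j^{\alpha_j}=\sigma(h_j),\qquad\tau_0h^{-1/2}\le\sigma(h), \tag{10}$$

$$h_0\le h_1\le\cdots,\qquad h_j\le\ell_c\quad\text{for all }c\ne0\text{ of type at least }j. \tag{11}$$

Indeed, $x_j<1$ by (9). By concavity, $x_j$ is thus a maximizer over all $x\ge0$. It is nondecreasing in $a_j$, and it vanishes if $a_j=-1$.

**Admissible laws.** Let $g_\alpha(t)=t_+^\alpha/\Gamma(\alpha+1)$. We measure time in units of $\Delta$ and consider

$$X_t=\sum_{c\ne0}\int\big[g_{\alpha_{c,n}}(t-s)-g_{\alpha_{c,n}}(-s)\big]\,dZ^c_s,\qquad t\in\mathbb Z.$$

A sequence of such laws is *admissible* if the $Z^c$ are independent symmetric stable Lévy processes, with indices tending to $\beta_c$ and scales in $[0,n^{o(1)}\Delta^{H_c}]$. By self-similarity, we obtain $P^n_{\theta_n}$ by giving its labels the indices $\beta_{c,n}$ and the scales

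$$\widetilde b_c=|\Gamma(\alpha_{c,n}+1)|\,b_{c,n}\Delta^{H_{c,n}},$$

and giving the other labels the scale zero. The same applies to $P^n_{\theta'_n}$.

We write $A_n\lesssim A'_n$ if $A_n\le R^CA'_n$ for large $n$, where $C$ depends **only on $\theta$ and $\theta'$**. The number $\varepsilon$ in $R=n^\varepsilon$ is always taken small enough, so any fixed positive power of $n$ dominates such factors.

**Kernels.** Regard $g_\alpha$ as the tempered distribution with Fourier transform $(\mathrm i\omega+0)^{-\alpha-1}$, and put $r_\alpha=g_\alpha-g_\alpha*\kappa$ on $\mathbb R\setminus\{0\}$. The symbol $(1-\widehat\kappa)(\mathrm i\omega)^{-\alpha-1}$ is smooth, and its derivatives of high order are integrable. Thus $r_\alpha$ decays rapidly at infinity.

Fix $(-\alpha_c)_+<\mu_c<1/\beta_c$ and let $w_c(s)=\operatorname{dist}(s,\mathbb Z)^{-\mu_c}$. For $\alpha$ near $\alpha_c$, all $t\in\mathbb Z$ and all $A>0$,

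$$|r_\alpha(t-s)|+|\partial_\alpha r_\alpha(t-s)|\le C_A\,w_c(s)(1+|t-s|)^{-A}. \tag{12}$$

**Standard bounds.** We use three facts repeatedly.

- A symmetric infinitely divisible vector $\xi$ with Lévy measure $\nu$ and no Gaussian part satisfies
$$\mathbb E(1\wedge|\xi|^2)\le\int(1\wedge|x|^2)\,\nu(dx).\tag{13}$$
- (Bernstein's inequality.) Consider a sum of independent centered variables, or a compensated Poisson integral, with terms bounded by $m$ and variance at most $v^2$. Its modulus exceeds $R(m+v)$ with probability at most $2e^{-R/3}$.
- Locally uniformly in $\beta\in(0,2)$, we have $\mathbb P(|Z_1^\beta|>y)\asymp1\wedge y^{-\beta}$, and $y^\beta\,\mathbb P(|Z^\beta_1|>y)$ converges as $y\to\infty$ to a positive continuous function of $\beta$.

### B.3 Indistinguishable parameters

In this section $\theta=\theta'$. Each type $j\ge1$ has two labels $c,c'$, with the same limits $\beta_j$ and the same $\ell_j,N_j$. We choose $w_c=w_{c'}=w_j$. Put

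$$\delta_j=|\log\widetilde b_c-\log\widetilde b_{c'}|+|\beta_{c,n}-\beta_{c',n}|,\qquad U=\max_jN_j^{1/2}\delta_j,\qquad V=\max_jN_j|e_{c'}|^{\beta_j}.$$

The quantity $\delta_j+|e_{c'}|$ is within a factor $C\log n$ of the distance between the two parameter triples. Also, changing $\beta_j$ by $o(1)$ changes $N_j|e_{c'}|^{\beta_j}+n^{-1}$ by a factor $n^{o(1)}$. Hence

$$d_n(\theta_n,\theta_n')+n^{-1}=n^{o(1)}(U^2+V+n^{-1}). \tag{14}$$

We connect the two laws by a path. For $p\in[0,1]$, let $\nu_{j,p}$ be the symmetric stable Lévy density whose index and logarithmic scale interpolate linearly between those of $c$ and $c'$. Generate the jumps of type $j$ from $\nu_{j,p}$. Give each of them independently the label $c'$ with probability $p'$, and the label $c$ otherwise. The resulting laws are admissible.

Let $\mathcal J$ record the type, time and size of all jumps with time in $[0,n]$ and modulus above $\tau_j$. It does not record their labels. Let $\mathbb Q_{p,p'}$ be the law of $(X_1,\dots,X_n,\mathcal J)$.

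**Proposition B.1.** *Uniformly in $0\le p\le p+\eta\le1$ with $\eta\le1/2$,*

$$\mathrm{TV}(\mathbb Q_{p,p},\mathbb Q_{p+\eta,p+\eta})\lesssim\eta U+(\eta V)^{1/2}+n^{-1/2}.$$

This implies (6). Indeed, $d_n\le n^{-\delta}$ forces $\theta=\theta'$, and $U,V$ are then polynomially small by (14). It remains to apply the proposition twice with $\eta=1/2$.

For the proof we work with the vector of increments. A unit jump at time $s$ contributes

$$y_\alpha(s)=\big(g_\alpha(t-s)-g_\alpha(t-1-s)\big)_{t=1}^n,$$

which vanishes for $s>n$. Let $\mathcal T(f)$ be the $n\times n$ Toeplitz matrix with quadratic form $\frac1{2\pi}\int_{-\pi}^\pi|\sum_tv_te^{-\mathrm it\omega}|^2f(\omega)\,d\omega$. Put

$$\Sigma_j=\tau_j^2\ell_j^{-1}\,\mathcal T(|\omega|^{-2a_j}),\qquad\Sigma=\sum_{j\ge1}\Sigma_j,\qquad\|y\|_\Sigma^2=y^\top\Sigma^{-1}y.$$

Since $H_j<1$, we can fix $1/\beta_j<\mu_j'<1-\alpha_j$. Let $W_j=w_j$ on $[-n,n]$, and $W_j(s)=(|s|/n)^{-\mu_j'}$ for $s<-n$. Finally, let $\mathbb S=\mathbb Z+[1/4,3/4]$.

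**Lemma B.2.** *Along any sequence $\alpha\to\alpha_j$, the following bounds hold.*

1. *$\|y_\alpha(s)\|_\Sigma+\|\partial_\alpha y_\alpha(s)\|_\Sigma\le n^{o(1)}W_j(s)/\tau_j$ for $s\le n$. For $s<-n$, this holds with an additional factor $N_j^{-1/2}$.*
2. *$\tau_j^2\ell_j^{-1}\int y_\alpha y_\alpha^\top\phi\,ds\preceq n^{o(1)}\big(\int_0^1\phi w_j^2\big)\Sigma_j$ for every $1$-periodic $\phi\ge0$.*
3. *$\tau_j^2\ell_j^{-1}\int_{\mathbb S}y_\alpha y_\alpha^\top\,ds\succeq n^{-o(1)}\Sigma_j$.*

*Proof.* Extend $y_\alpha(s)$ to all $t\in\mathbb Z$ by the same formula. By Poisson summation, its Fourier series on $[-\pi,\pi]$ is

$$\widehat y_\alpha(s,\omega)=(1-e^{-\mathrm i\omega})\Big[e^{-\mathrm is\omega}(\mathrm i\omega)^{-\alpha-1}\widehat\kappa(\omega)+\sum_te^{-\mathrm it\omega}r_\alpha(t-s)\Big]. \tag{15}$$

Let $a=\max(\alpha,-1)$. By (12), $|\widehat y_\alpha|\le Cw_j(s)|\omega|^{-a}$. The same holds for $\partial_\alpha\widehat y_\alpha$, with an additional factor $1+|\log|\omega||$.

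**Claim 1.** Write $\Sigma=\mathcal T(f)$ with $f=\sum_i\tau_i^2\ell_i^{-1}|\omega|^{-2a_i}$. Parseval's identity and the Cauchy–Schwarz inequality give $\|y\|_\Sigma^2\le\int|\widehat y|^2/f$ for any square summable extension of $y$. By the definition of $f$, and by (10) with $h=\pi/|\omega|$,

$$|\omega|^{-2a_j}/f(\omega)\le C\tau_j^{-2}\min(\ell_j,|\omega|^{-1}).$$

Integration proves the claim for $|s|\le n$.

For $s<-n$ we use another extension. Let $\chi$ be smooth, equal to one on $[0,1]$ and supported in $(-1/2,2)$. Take the increments of $t\mapsto[g_\alpha(t-s)-g_\alpha(-s)]\chi(t/n)$. For $m\le3$, the $m$-th derivative of this function, and of its $\alpha$-derivative, is at most $n^{a_j-m+o(1)}W_j(s)$. The Fourier series of the increments is therefore at most

$$n^{a_j+o(1)}W_j(s)\,n|\omega|\,(1+n|\omega|)^{-3}.$$

Using $f\ge\tau_j^2\ell_j^{-1}|\omega|^{-2a_j}$, we bound the squared norm by $n^{o(1)}W_j(s)^2\tau_j^{-2}\ell_j/n$.

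**Claims 2 and 3.** Parseval's identity gives

$$\int y_\alpha y_\alpha^\top\phi\,ds=\mathcal T\Big(\int_0^1|\widehat y_\alpha(s,\cdot)|^2\phi(s)\,ds\Big).$$

The matrices $\mathcal T(|\omega|^{-2a})$ and $\mathcal T(|\omega|^{-2a_j})$ are comparable within a factor $n^{o(1)}$. Indeed, the bound $|\sum v_te^{-\mathrm it\omega}|^2\le n|v|^2$ shows that both dominate $C^{-1}n^{-2}I$. It also shows that the frequencies $|\omega|<n^{-A}$ contribute at most $n^{-3}I$, for a large fixed $A$. On the other frequencies the symbols are comparable. Claim 2 follows.

For claim 3, we need $\int_{1/4}^{3/4}|\widehat y_\alpha(s,\omega)|^2ds\ge C^{-1}|\omega|^{-2a}$. Let $\omega\to0$ first. If $\alpha>-1$, the first term in the bracket of (15) dominates. If $\alpha<-1$, the bracket tends to $\sum_tg_\alpha(t-s)\ne0$.

Now fix $\omega\ne0$. Summation by parts shows that $\widehat y_\alpha(s,\omega)$ is analytic in $s\in(0,1)$. Near $s=1$, it is a nonzero multiple of $(1-s)^\alpha$ plus a function analytic at $1$. As $\alpha\notin\mathbb Z$, it vanishes on no interval. Continuity and compactness in $(\alpha,\omega)$ finish the proof. ∎

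*Proof of Proposition B.1.* We compare $\mathbb Q_{p,p}$ with $\mathbb Q_{p,p+\eta}$, and then $\mathbb Q_{p,p+\eta}$ with $\mathbb Q_{p+\eta,p+\eta}$.

**A hidden Gaussian summand.** In each comparison, one of the two labels of each type keeps a share of at least $1/4$ of the intensity throughout. From this share we split off a compound Poisson process. Its jumps have law $\mathcal N(0,\tau_j^2/R)$ and arrive at rate $R^{\beta_j/3}/\ell_j$ on $\mathbb S\cap[-n',n]$. Here $n'$ is so large that claim 3 of Lemma B.2 still holds on this set.

The splitting is possible because the $\mathcal N(0,v)$ density is at most $Cv^{\beta/2}|x|^{-1-\beta}$. It removes only a fraction $o(1)$ of the intensity at any point. The removed jumps do not enter $\mathcal J$, except with probability smaller than any power of $n$.

Given their times, the removed jumps contribute a centered Gaussian vector, with covariance

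$$\Sigma^*=\sum_{\text{removed jumps}}R^{-1}\tau_j^2\,y_\alpha(s)y_\alpha(s)^\top.$$

Conjugate by $\Sigma^{-1/2}$. By Lemma B.2, the summands then have norm at most $n^{o(1)}R^{-1}$, and the mean of the sum dominates $n^{-o(1)}R^{-1+\underline\beta/3}I$.

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). Suppose that independent positive semidefinite $n\times n$ matrices have norm at most $m$, and that the mean of their sum dominates $\mu I$. Then the sum dominates $\mu I/2$ with probability at least $1-n(2/e)^{\mu/(2m)}$. By binomial approximation, this extends to Poisson sums. Hence $\Sigma^*\succeq\Sigma/R$ with probability $1-o(n^{-1})$.

At a cost $o(n^{-1})$ in total variation, we may thus assume that the increments contain a summand $\Xi\sim\mathcal N(0,\Sigma/R)$ which is independent of everything else. Common independent summands can be dropped, since convolution decreases total variation.

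**Changing the labels.** Couple the two laws so that only jumps of intensity $\eta\nu_{j,p}$ change their label. A shift by $y$ changes the law of $\Xi$ by at most $1\wedge R^{1/2}\|y\|_\Sigma$. By (13) and claim 1 of Lemma B.2, the square of the resulting distance is at most

$$\eta\sum_j\iint\Big(1\wedge Rx^2\|y_{\alpha_{c,n}}(s)-y_{\alpha_{c',n}}(s)\|_\Sigma^2\Big)\nu_{j,p}(x)\,dx\,ds\lesssim\eta V+n^{-1}.$$

**Changing the intensities: large jumps.** We treat one type at a time, and a dot denotes the derivative in $p$. We have $|\dot\nu_{j,p}|\le C\delta_j(\log n+|\log|x||)\,\nu_{j,p}$. Moreover,

$$\int\Big(1\wedge\frac{R^2x^2W_j(s)^2}{\tau_j^2}\Big)(\log n+|\log|x||)^2\,\nu_{j,p}(x)\,dx\lesssim\frac{\overline W_j(s)}{\ell_j}, \tag{16}$$

where $\overline W_j=W_j^{\beta_j-\epsilon_0}+W_j^{\beta_j+\epsilon_0}$. We fix $\epsilon_0>0$ so small that $\int_0^1\overline W_j<\infty$ and $\int_{-\infty}^n\overline W_j\le Cn$.

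Call a jump $(s,x)$ large if $R|x|W_j(s)>\tau_j$. The large jumps determine the type $j$ part of $\mathcal J$. The distance between two Poisson processes is at most the $L^2$ distance between the square roots of their intensities. By (16), changing the law of the large jumps costs at most

$$\eta\,\sup_p\Big(\iint_{\text{large}}\frac{\dot\nu_{j,p}^2}{\nu_{j,p}}\Big)^{1/2}\lesssim\eta\,\delta_jN_j^{1/2}.$$

**Changing the intensities: small jumps.** Choose coordinates in which $\Xi$ has the standard normal density $\varphi$. By Lemma B.2, the small jumps have a symmetric Lévy measure $\mathfrak m_p$ supported in the unit ball of $\mathbb R^n$. Put

$$\mathcal L_p\varphi=\int\big[\tfrac12\varphi(\cdot+y)+\tfrac12\varphi(\cdot-y)-\varphi\big]\,\dot{\mathfrak m}_p(dy),\qquad\mathcal M=\int yy^\top|\dot{\mathfrak m}_p|(dy).$$

Consider the density of $\Xi$ plus the small jumps. Its derivative in $p$ is the convolution of $\mathcal L_p\varphi$ with a probability measure, as one sees from characteristic functions. The $L^1$ norm of this derivative is thus at most $\|\mathcal L_p\varphi\|_1$. Furthermore,

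$$\|\mathcal L_p\varphi\|_1^2\le\int\frac{(\mathcal L_p\varphi)^2}\varphi=\iint\big(\cosh\langle y,y'\rangle-1\big)\,\dot{\mathfrak m}_p(dy)\,\dot{\mathfrak m}_p(dy')\le\operatorname{tr}\mathcal M^2.$$

By (16), the integral of $x^2|\dot\nu_{j,p}|$ over the small jumps at time $s$ is $\lesssim\delta_j\tau_j^2\ell_j^{-1}\overline W_j(s)/W_j(s)^2$. Lemma B.2 now gives three bounds:

- by claim 1, $\operatorname{tr}\mathcal M\lesssim\delta_jN_j$;
- by claim 1, the part of $\mathcal M$ with $s<-n$ has trace $\lesssim\delta_j$;
- by claim 2, the part with $|s|\le n$ has operator norm $\lesssim\delta_j$.

Hence $\operatorname{tr}\mathcal M^2\le\|\mathcal M\|\operatorname{tr}\mathcal M\lesssim\delta_j^2N_j$. Integration over $p$ shows that the small jumps also cost $\lesssim\eta\,\delta_jN_j^{1/2}$. ∎

### B.4 Recovery of the jumps

We now allow $\theta\ne\theta'$. Let $Z^0$ be the random measure with mass $\sum_{c\ne0}\int r_{\alpha_{c,n}}(t-s)\,dZ^c_s$ at each integer $t$. It accounts for the effect of sampling. For $\psi\in\mathcal W$, $h\ge1$ and $z\in\mathbb R$,

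$$X[\psi,h,z]:=\frac1h\sum_{t\in\mathbb Z}\psi\Big(\frac{t-z}h\Big)X_t=\sum_ch^{\alpha_{c,n}}\int I^{\alpha_{c,n}}\psi\Big(\frac{s-z}h\Big)\,dZ^c_s, \tag{17}$$

where the last sum includes $c=0$. To see this, note that the weights sum to zero, and write $g_\alpha=g_\alpha*\kappa+r_\alpha$. The function $t\mapsto\psi((t-z)/h)\,(g_\alpha*\kappa)(t-s)$ has spectrum in $[-3,3]$, so its sum over $\mathbb Z$ equals its integral. This gives the terms $c\ne0$. The kernels $r_\alpha$ give the term $c=0$.

Let $X^{\ge j}[\psi,h,z]$ be the part of (17) due to labels of type at least $j$. Put $L_j=Rh_j$ and

$$\xi^{j,\iota}_k=\sum_{c\in j}e_c^\iota\int\kappa(s/L_j-k)\,dZ^c_s,\qquad k\in\mathbb Z,\quad\iota\in\{0,1\}.$$

For $h\ge L_j$, the sampling theorem shows that the type $j$ part of (17) equals

$$\sum_{\iota=0,1}\ \sum_{k\in\mathbb Z}\phi^{j,\iota}\Big(\frac{kL_j-z}h\Big)\,\xi_k^{j,\iota}. \tag{18}$$

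Here $\phi^{j,0}=h^{\alpha_{j,n}}I^{\alpha_{j,n}}\psi$. The function $\phi^{j,1}$ is the difference quotient of $\alpha\mapsto h^\alpha I^\alpha\psi$ between the two exponents of type $j$, and it is zero if there is only one distinct exponent. If $\psi$ is moderate and $h\le n$, then $h^{-\alpha_j}\phi^{j,\iota}$ is moderate.

**Locality.** Fix $0<p_0<\min(1,\underline\beta)$. A random variable $F$ is *negligible* if $\mathbb E|F|^{p_0}=O(n^{-A})$ for all $A$. It is *$(z,h)$-local* if $\mathbb E|F|^{p_0}\le n^{O(1)}$ and, for every fixed $\epsilon'>0$, it differs negligibly from an odd function of the jumps in $[z-n^{\epsilon'}h,z+n^{\epsilon'}h]$. Oddness refers to changing the signs of all jumps.

We call $F$ a *$(z,h)$-local statistic* if it has two further properties. It is a function of $(X_t)_{t\in\mathbb Z}$. Whenever the above interval lies in $[0,n]$, it differs negligibly from a function of the observations in that interval. These functions must be the same for all admissible laws. All bounds are understood uniformly in $z$.

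By (12) and rapid decay, $\xi^{j,\iota}_k$ is $(kL_j,L_j)$-local, and $X[\psi,h,z]$ is a $(z,h)$-local statistic for moderate $\psi$. Since $\mathbb E|\cdot|^{p_0}$ is subadditive, both notions are preserved by odd functions of boundedly many variables with Lipschitz constant $n^{O(1)}$. They are also preserved by series like (18). If the terms are $(kL_j,h')$-local, truncation at $|kL_j-z|\le n^{\epsilon'/2}h$ shows that the sum is $(z,h\vee h')$-local.

**Proposition B.3.** *Suppose that the types $0,\dots,j$ are isolated, and let $D>0$. There is a level $\tau_j\le\tau_j^*\lesssim\tau_j$ such that the following holds for all admissible laws.*

1. *There are $(kL_j,RL_j)$-local statistics $\widehat\xi^{j,\iota}_k$ such that, with probability $1-O(n^{-D})$ uniformly in $k$, the value $\widehat\xi^{j,\iota}_k$ lies between $0$ and $\xi^{j,\iota}_k$, and*
$$|\widehat\xi^{j,\iota}_k-\xi^{j,\iota}_k|\le\tau_j^*.$$
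2. *For moderate $\psi\in\mathcal W$ and $L_j\le h\le n$, there are $(z,h\vee RL_j)$-local statistics $\widehat X^{\ge j+1}[\psi,h,z]$ such that, with probability $1-O(n^{-D})$ uniformly in $z$,*
$$\big|\widehat X^{\ge j+1}[\psi,h,z]-X^{\ge j+1}[\psi,h,z]\big|\lesssim\sigma(h).$$

*Proof.* We use induction on $j$, for all $D$ simultaneously, and set $\widehat X^{\ge0}=X$.

**Claim 2, given claim 1 for all types $i\le j$.** Apply claim 1 with $D+2$. Define $\widehat X^{\ge j+1}$ by subtracting from $X[\psi,h,z]$ the series (18) for all $i\le j$, with $\widehat\xi$ in place of $\xi$. We must bound the sums

$$\sum_k\phi^{i,\iota}\Big(\frac{kL_i-z}h\Big)\big(\xi_k^{i,\iota}-\widehat\xi_k^{i,\iota}\big).$$

The terms with $|kL_i-z|>n^2$ have a negligible sum. With probability $1-O(n^{-D})$, all other terms satisfy $|\xi_k-\widehat\xi_k|\le|\xi_k|\wedge\tau_i^*$.

Let $\check\xi_k$ be the part of $\xi_k$ due to jumps within distance $R^2L_i$ of $kL_i$. Replace $\xi_k-\widehat\xi_k$ by an odd function of these jumps, and clip it symmetrically at the level $|\check\xi_k|\wedge\tau_i^*$. On the above event, the change is negligible. The new variables are bounded and odd, hence centered. They are independent within each residue class of $k$ modulo $\lceil R^3\rceil$.

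By (10), each weighted term is $\lesssim h^{\alpha_i}\tau_i\le\sigma(h)$. For $i\ge1$, (13) gives

$$\mathbb E(|\check\xi_k|\wedge\tau_i^*)^2\lesssim\tau_i^2L_i\max_{c\in i}\ell_c^{-1}.$$

The variances of the weighted terms therefore sum to $\lesssim h^{2\alpha_i+1}\tau_i^2\max_{c\in i}\ell_c^{-1}\le\sigma(h)^2$. For $i=0$, they sum to $\lesssim\tau_0^2/h\le\sigma(h)^2$. Bernstein's inequality in each residue class proves claim 2.

**Claim 1, given claim 2 for $j-1$.** Let $z=kL_j$. For each label $c\ne0$ of type at least $j$, put

$$\vartheta_c=\Delta^{H_c}(R^5h_j)^{1/\beta_c}.$$

By (11), $\vartheta_c\lesssim\tau_c$. We call a jump $(s,x)$ of $Z^c$ *remote* if $|s-z|>R^2L_j$. The other jumps are *large* if $|x|w_c(s)>\vartheta_c$, and *small* otherwise. We examine the contribution of each class to $\xi^{j,\iota}_k$ and to $X^{\ge j}[\psi,h,z]$, for moderate $\psi$ and $L_j\le h\le RL_j$. When $j=0$, this includes the contribution through $Z^0$.

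The remote jumps contribute negligibly.

Since $\mu_c\beta_c<1$, the number of large jumps is Poisson with mean at most $n^{o(1)}R^{-2}\le R^{-1}$. We can therefore choose $K$ and $B$, depending on $\varepsilon$ and $D$, so that the following holds with probability $1-O(n^{-D})$: there are at most $K$ large jumps, and each has $|x|w_c(s)\le n^{B-1}$.

For $j\ge1$, these jumps form a configuration $\Pi$ in the variable $s/L_j-k$, with $M=1$. Their contributions are exactly $T(\Pi)$ and $\Pi[\psi,h]$, with $L=L_j$.

For $j=0$, a large jump also acts through $Z^0$. For a moderate function $\varphi$, Taylor's formula and (12) give

$$x\sum_tr_{\alpha_{c,n}}(t-s)\,\varphi\Big(\frac t{L_0}-k\Big)=\sum_{m<M}x_m\,\varphi^{(m)}\Big(\frac s{L_0}-k\Big)+O(n^BR^{-M}),$$

with coefficients $|x_m|\le n^B$ which do not depend on $\varphi$. We take $M\ge(B+3)/\varepsilon$. Then the large jumps again form a configuration, up to errors $O(n^{-3})$.

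For the small jumps, the Lévy measure integrates $x^2w_c(s)^2$ over the window to at most $C\vartheta_c^2$ times the expected number of large jumps. By Bernstein's inequality and (10), their contribution to $X^{\ge j}[\psi,h,z]$ is

$$\lesssim\sum_ch_j^{\alpha_c}\tau_c\lesssim\sigma(h_j),$$

and their contribution to $\xi^{j,\iota}_k$ is $\lesssim\tau_j$. For $j=0$ we use here that the kernels coming from $Z^0$ are at most $n^{o(1)}w_c$, and that $\tau_c\le\tau_0=\sigma(h_0)$.

Now take the list of pairs $(\psi,h)$ and the function $\Phi$ from Lemma A.1. Let $\widetilde\xi$ be the value of $\Phi$ at the vector of the statistics $\widehat X^{\ge j}[\psi,h,z]$. By the above bounds and the induction hypothesis, this vector differs from $\mathbf F(\Pi)$ by $\lesssim\sigma(h_j)$. Thus, with probability $1-O(n^{-D})$,

$$|\widetilde\xi-\xi^{j,\iota}_k|\lesssim L_j^{-\alpha_j}\sigma(h_j)+\tau_j+n^{-2}\lesssim\tau_j,$$

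where we used (10) and $\tau_j\ge\Delta$. Choose $\tau_j^*=R^C\tau_j$ so that this error is at most $\tau_j^*/2$. The soft threshold

$$\widehat\xi^{j,\iota}_k=\operatorname{sign}(\widetilde\xi)\,\big(|\widetilde\xi|-\tau_j^*/2\big)_+$$

then has the required properties. ∎

### B.5 Distinguishable parameters

To prove (7), we assume $d_n(\theta_n,\theta_n')\ge n^\delta$. Along a subsequence, we construct a test with error probabilities $O(n^{-D})$. We use Proposition B.3 with $D+1$, at the indices

$$\mathcal I_j=\{k\in\lceil R^3\rceil\mathbb Z:\ n/3\le kL_j\le2n/3\},\qquad|\mathcal I_j|\asymp n/(R^3L_j).$$

The windows $|s-kL_j|\le R^2L_j$ for $k\in\mathcal I_j$ are disjoint and lie in $[0,n]$. Up to negligible errors, the statistics below can therefore be computed from the data.

The first three cases use a **counting test** at a level $y$. Suppose that, under each hypothesis and with probability $1-O(n^{-D})$, statistics $F_k$, $k\in\mathcal I_j$, are all within $y/R$ of i.i.d. variables $\check F_k$. Let $\pi^+$ be the probability of $|\check F_k|>y(1+1/R)$ under one hypothesis. Let $\pi^-$ be the probability of $|\check F_k|>y(1-1/R)$ under the other. If

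$$\limsup\pi^-/\pi^+<1\qquad\text{and}\qquad|\mathcal I_j|\,\pi^+\ge R, \tag{19}$$

then the number of $k$ with $|F_k|>y$ yields the required test, by the binomial Chernoff bound. In each application, $\check F_k$ is the quantity estimated by $F_k$, restricted to the jumps in the $k$-th window.

**Case 1: some type is not shared.** Let $j\ge1$ be the first such type. By symmetry, assume that it belongs to $\theta$. All earlier types are isolated. Fix a nonzero $\psi\in\mathcal W$ and a small $0<\gamma<u_j-\alpha_j$. Take

$$F_k=\widehat X^{\ge j}[\psi,L_j,kL_j],\qquad y=(L_j\Delta)^{\alpha_j}\Delta^\gamma.$$

By (10), the approximation error is $\lesssim\sigma(h_j)\lesssim\Delta^{u_j-\alpha_j-\gamma}y$.

A label $c$ of type at least $j$, if present, contributes to $\check F_k$ a stable variable of scale $n^{o(1)}(L_j\Delta)^{H_c}$. It exceeds a fixed multiple of $y$ with probability

$$n^{o(1)}L_j\Delta\,\big[(L_j\Delta)^{\alpha_c-\alpha_j}\Delta^{-\gamma}\big]^{\beta_c}.$$

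Here $L_j\Delta\le R\Delta^{1-\lambda_j}$ is polynomially small. Under $\theta'_n$, only labels with $\alpha_c>\alpha_j$ contribute, so $\pi^-\le L_j\Delta$ if $\gamma$ is small enough. Under $\theta_n$, the other summands are independent and symmetric, so $\pi^+\ge n^{-o(1)}L_j\Delta^{1-\gamma\beta_j}$. Since $n\Delta$ is bounded below, (19) holds.

In the remaining cases all types $j\ge1$ are shared, hence isolated.

**Case 2: $N_{c'}|e_{c'}|^{\beta_{c'}}\ge n^\gamma$ for some $\gamma>0$ and the second label $c'$ of some type $j$.** Take $F_k=\widehat\xi^{j,1}_k$ and $y=2R\tau_j^*$. Under $\theta_n$ we have $\xi^{j,1}_k=0$, so $\pi^-=0$. Under $\theta_n'$,

$$\pi^+\gtrsim1\wedge\big(|e_{c'}|^{\beta_{c'}}L_j/\ell_{c'}\big).$$

By (11), $|\mathcal I_j|\,\pi^+\gtrsim n^\gamma$, and (19) holds.

From now on we may assume that $N_{c'}|e_{c'}|^{\beta_{c'}}\le n^{o(1)}$ for all types. In particular, $\Delta^{e_{c'}}\to1$.

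**Case 3: $\theta\ne\theta'$.** Some type $j=\{c,c'\}$ has $(b_c,\beta_c)\ne(b_{c'},\beta_{c'})$. Take $F_k=\widehat\xi^{j,0}_k$ and $y=\Delta^{\alpha_{j,n}+\gamma}$, where $0<\gamma<u_j-\alpha_j$. Then $\tau_j^*/y$ is polynomially small. Under $\theta_n$, both exceedance probabilities are asymptotic to

$$C(\alpha_j,\beta_c)\,b_c^{\beta_c}\,L_j\,\Delta^{1-\gamma\beta_{c,n}}.$$

This tends to zero, because $L_j\Delta\le R\Delta^{\beta_c(u_j-\alpha_j)}$. The same holds under $\theta'_n$, with $c'$ in place of $c$.

The ratio of the two expressions is $C_0\Delta^{-\gamma(\beta_{c,n}-\beta_{c',n})}$. If $\beta_c\ne\beta_{c'}$, it tends to $0$ or $\infty$. Otherwise $C_0\ne1$, so the ratio cannot tend to one for both $\gamma$ and $\gamma/2$. For one of these two values, (19) holds along a subsequence, after ordering the hypotheses suitably.

**Case 4: $\theta=\theta'$.** We use the notation of Section B.3. Now $V\le n^{o(1)}$, and (14) gives $U\ge G^4$ for $G=n^{\delta/12}$. Fix $j$ with $U=N_j^{1/2}\delta_j$, and write $\beta=\beta_j$. Since $\delta_j\le\log n$, we have $N_j\ge G^4$.

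Write $\xi_k=\xi^{j,0}_k$ and $\widehat\xi_k=\widehat\xi^{j,0}_k$. Let $\xi_k^*$ be the part of $\xi_k$ due to jumps in the $k$-th window with modulus above $\tau_j$. For $\zeta\in\{1/(G\tau_j),\,2/(G\tau_j)\}$, put

$$S=\sum_{k\in\mathcal I_j}\big(1-\cos\zeta\widehat\xi_k\big),\qquad S^*=\sum_{k\in\mathcal I_j}\big(1-\cos\zeta\xi^*_k\big).$$

Up to a negligible error, $S$ is a function of the data, and we use this version. The variable $S^*$ is a function of $\mathcal J$. We show that the mean of $S^*$ moves between the hypotheses, while $S-S^*$ moves much less.

*The mean of $S^*$.* We have $\mathbb ES^*=|\mathcal I_j|(1-e^{-\Psi+\Psi^\circ})$, up to an error smaller than any power of $n$. Under $\theta_n$,

$$\Psi=L_j(\zeta\widetilde b_c)^{\beta_{c,n}}\int|\kappa|^{\beta_{c,n}}=n^{o(1)}G^{-\beta}L_j/\ell_j\le1,$$

and $\Psi^\circ$ is the part of this Lévy exponent due to jumps of modulus at most $\tau_j$. Let primes denote the same quantities under $\theta'_n$.

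Doubling $\zeta$ changes $\log(\Psi/\Psi')$ by $(\beta_{c,n}-\beta_{c',n})\log2$. Also,

$$\log(\Psi/\Psi')=\beta_{c,n}\log(\widetilde b_c/\widetilde b_{c'})+O\big(|\beta_{c,n}-\beta_{c',n}|\log n\big).$$

So $|\log(\Psi/\Psi')|\ge\delta_j/(C\log n)$ for one of the two values of $\zeta$, which we now fix. Then $|\Psi-\Psi'|\gtrsim\delta_jG^{-\beta}L_j/\ell_j$.

On the other hand, the inequality $1-\cos x\le x^2$ and the bound on $\dot\nu_{j,p}$ give $|\Psi^\circ-\Psi^{\circ\prime}|\lesssim\delta_jG^{-2}L_j/\ell_j$. Since $\beta<2$,

$$\big|\mathbb E_{\theta_n}S^*-\mathbb E_{\theta'_n}S^*\big|\gtrsim UN_j^{1/2}G^{-\beta}. \tag{20}$$

By (13) and Bernstein's inequality, $|S^*-\mathbb ES^*|\lesssim N_j^{1/2}$ with probability $1-O(n^{-D})$.

*Concentration of $S-S^*$.* Consider the law $\mathbb Q_{p,p}$ for any $p=p_n\in[0,1]$. With probability $1-O(n^{-D})$, we have $|\widehat\xi_k|\le|\xi_k|$ and $|\widehat\xi_k-\xi_k^*|\lesssim\tau_j$ for all $k\in\mathcal I_j$. This follows from Proposition B.3, and from Bernstein's inequality for the jumps below $\tau_j$, as $L_j\le R\ell_j$. On this event,

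$$\big|\cos\zeta\widehat\xi_k-\cos\zeta\xi_k^*\big|\lesssim G^{-1}\Big(1\wedge\zeta\big(|\xi_k|+|\xi_k^*|\big)\Big).$$

By (13), the right-hand side has second moment $\lesssim G^{-2-\beta}L_j/\ell_j$.

As in the proof of Proposition B.3, replace each summand of $S-S^*$ by a function of the jumps in its window, and clip it at the windowed version of this bound. The new summands are independent. Bernstein's inequality yields constants $m_p$ such that

$$|S-S^*-m_p|\le v:=R^CN_j^{1/2}G^{-1-\beta/2} \tag{21}$$

with $\mathbb Q_{p,p}$-probability $1-O(n^{-D})$. Since the sequence $p_n$ was arbitrary, this holds uniformly in $p$.

*The drift of $m_p$.* By Proposition B.1 and $V\le n^{o(1)}$, we can divide $[0,1]$ into $\lesssim U$ steps such that consecutive laws $\mathbb Q_{p,p}$ are at distance at most $1/2$. The variable $S-S^*$ is the same function of the data and $\mathcal J$ under all these laws. Consecutive intervals $[m_p-v,m_p+v]$ must therefore intersect, by (21). Hence

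$$|m_1-m_0|\lesssim UN_j^{1/2}G^{-1-\beta/2}.$$

Since $1+\beta/2>\beta$, this is polynomially smaller than (20).

Under the two hypotheses, $S$ thus concentrates around centers whose distance is $\gtrsim UN_j^{1/2}G^{-\beta}\ge G^2N_j^{1/2}$. Its fluctuations are $\lesssim N_j^{1/2}$ with probability $1-O(n^{-D})$. Comparing $S$ with the midpoint of the centers gives the test. This proves (7) and completes the proof of Theorem 2.3. ∎

### B.6 Estimation

*Proof of Theorem 3.1.* Given $\theta\in\mathbf K$, choose $\overline\theta\in\mathbf K_n$ within distance $n^{-2/\underline\beta}$. Then $d_n(\theta,\overline\theta)\le C/n$. By (6), we may compute probabilities under $P^n_{\overline\theta}$, with an error which vanishes uniformly.

For $\vartheta\in\mathbf K_n$, the likelihood at $\vartheta$ is at least that at $\overline\theta$ with probability at most $1-\mathrm{TV}(P^n_{\overline\theta},P^n_\vartheta)$. The cardinality of $\mathbf K_n$ is polynomial in $n$. By (7) with large $D$, for every $\delta'>0$,

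$$P^n_{\overline\theta}\big(d_n(\overline\theta,\widehat\theta_n)\ge n^{\delta'}\big)\le|\mathbf K_n|\,O(n^{-D})\to0$$

uniformly. By continuity of $\lambda_j$, we have $N_j(\overline\theta)=n^{o(1)}N_j(\theta)$ uniformly. Moreover, $n^{-2/\underline\beta}\le N_j^{-1/\beta_j}\le N_j^{-1/2}$ and $H_j=\alpha_j+1/\beta_j$. The claim follows for small $\delta'$. ∎

*Proof of Corollary 3.2.* Take increasing compact sets $\mathbf K^m\subset\Theta$ whose interiors cover $\Theta$. Use the estimator for $\mathbf K^{m_n}$. Here $m_n\to\infty$ so slowly that, for $\delta=1/m_n$, the probability of failure in Theorem 3.1 is at most $1/m_n$ on $\mathbf K^{m_n}$. ∎

*Proof of Theorem 3.3.* Use the coordinates $(b_j,\alpha_j,\beta_j)$. Obtain $\theta_n$ by adding $n^{-\delta/2}r_n$ to the coordinate $T$, or to $\beta_j$ if $T=H_j$. For large $n$, the parameter $\theta_n$ is regular and $|T(\theta_n)-T(\theta)|>2n^{-\delta}r_n$. Also, $d_n(\theta,\theta_n)$ is polynomially small. By (6), the two error probabilities of any estimator sum to at least $1-\mathrm{TV}(P^n_\theta,P^n_{\theta_n})$, which tends to one. ∎
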